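\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\pth}{\operatorname{path}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\Dl}{\Delta_{\mathrm{lin}}}
\newcommand{\Dt}{\Delta_{\mathrm{ti}}}

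\title{The Price of Local Measurements in Quadratic Optimal Control\\ of Graphon Q-noise Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal feedback for a dense network driven by Q-noise requires every node to know the state of the whole network. This article studies what is lost when each node measures, without error, only the states of its neighbours in a connected measurement graph, and has no communication link. The networks are undirected, with bounded weights, scalar nodes and local actuators, and the cost is the long-range average with identity weights. The loss is shown to be $O(\sigma\log(2/\sigma))$, where $\sigma$ is the root mean square difference between the noises of neighbours. Hence nearest neighbour measurements attain the centralized graphon value in the limit whenever the networks converge to a graphon Q-noise system. For finite rank networks on a grid of $n^d$ nodes, under regularity and nondegeneracy conditions and with a large enough fixed measurement range, the loss is determined up to constants for three classes of controllers. Its order is $\sigma$ for general controllers. Linear controllers lose a further factor $\sqrt{\log n}$ when $d=1$. Time-invariant linear controllers lose a factor $\sqrt n$ when $d=1$ and $\log n$ when $d=2$, all losses saturating at order one. In particular, for a rank one network with Brownian spatial covariance, periodic linear controllers attain the graphon value in the limit and time-invariant linear controllers do not.
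\end{abstract}

\section{Introduction}

Graphon control replaces a large dense network by an operator on $L_2[0,1]$ \cite{Lov,GC20}. Dunyak and Caines \cite{DC} added spatially correlated disturbances, called Q-noise. They showed that finite horizon linear quadratic Gaussian (LQG) problems on converging networks converge to a limit problem, and evaluated the long-range average cost of the limit. Their controller is centralized and observes the full state, and they leave restricted observations open.

This restriction matters more for Q-noise than for independent noise. With independent noises, network averages become deterministic and can be computed off-line, which is the basis of decentralized mean field control \cite{HCM}. With Q-noise they remain random. The asymptotically optimal strategies of Xu, Gou and Huang \cite{XGH} accordingly give each agent access to the driving Brownian motions. Guarantees for truncated feedback \cite{Shin} rest on spatial decay of the optimal gain, which a graphon gain does not have. What remains is an LQG problem with $N$ controllers and a nonclassical information pattern, for which linear controls need not be optimal \cite{Wit}.

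Controllers in such problems can signal through the plant \cite{Bis}; see \cite{CG} for a recent treatment. For two controllers, the optimal cost has been found up to a constant factor by Grover, Park and Sahai \cite{GPS,PS}. Time-varying feedback is known to help in decentralized stabilization \cite{AM}. Dimension-dependent limits of local feedback were established in \cite{BJMP,Teg} for spatially invariant linear consensus and formation controllers. Here the number of controllers grows, no spatial invariance is imposed, and the quantity estimated is the excess over the centralized optimum. To our knowledge its order has not previously been determined for graphon systems. Methods borrowed from information theory and network design are credited where they are used.

The following subsections describe the problem and the results. Section 2 fixes the model. Section 3 treats general networks and measurement graphs. Section 4 treats low rank networks on grids, Section 5 gives examples, and Section 6 lists open questions. The longer proofs are in the appendices.

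\subsection{Motivation: Networked Systems with Local Measurements}

Consider the network-averaged system
\begin{equation}\label{sys}
dx_t=\big((a\bbI+A)x_t+u_t\big)dt+dw_t,\qquad x_0=0,
\end{equation}
on $N$ nodes. Here $NA$ is a symmetric matrix of bounded weights and $w$ is a Brownian motion with covariance matrix $Q$. The cost is
\begin{equation}\label{cost}
J(u)=\limsup_{T\to\infty}\frac1{NT}\,\bE\int_0^T\big(|x_t|^2+|u_t|^2\big)dt .
\end{equation}
This is the finite network version of the long-range average problem of \cite[Sec.~3.2]{DC} with identity input and cost operators. The centralized optimal control at node $i$ is a local term plus a weighted average of all $N$ states.

Now let node $i$ see only its own state and those of its neighbours in a \emph{measurement graph}, which need not be related to $A$. On a path, it sees $x_{i-1},x_i,x_{i+1}$. The \emph{price of local measurements} $\Delta$ is the amount by which the best such control exceeds the centralized optimum.

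\subsection{Decentralized Linear Quadratic Q-noise Control}

The correlation that keeps network averages random also makes them cheap to learn. If neighbouring noises differ by $\sigma$, then $x_i-x_j$ is a channel with noise intensity $\sigma^2$, and one bit costs energy of order $\sigma^2$. Refreshing the averages every $\tau$ time units should then cost $\tau+\sigma^2/\tau$, which is of order $\sigma$ at the best $\tau$.

Theorem \ref{thm:upper} proves $\Delta\le C\sigma\log(2/\sigma)$ for every network (\ref{sys}) and every connected measurement graph, and removes the logarithm for bounded rank. Convergence of the noises to a Q-noise forces $\sigma\to0$ on the path, so the centralized graphon value is also the limit of the decentralized values (Corollary \ref{cor:graphon}). Theorem \ref{thm:lower} gives $\Delta\ge c\sigma$ for all causal controls, provided that $Q\succeq\sigma^2\bbI$, the measurement graph has bounded degree, and the optimal correction is not determined by the local noise.

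\subsection{The Special Case of Finite Rank Systems}

For finite rank networks on a grid, under conditions (G1)--(G3) of Section \ref{sec:lowrank} and with a large enough fixed measurement range, Theorem \ref{thm:grid} determines the price up to constants in three classes of controllers. The orders are listed in Table \ref{tab}. The last row is attained by a static feedback, so a memoryless local gain is order-optimal among all time-invariant linear controllers, including those of infinite order.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Class of controllers & $d=1$ & $d=2$ & $d\ge3$\\
\hline\hline
All causal & $\sigma$ & $\sigma$ & $\sigma$\\ \hline
Linear & $\min\{1,\sigma\sqrt{\log n}\}$ & $\sigma$ & $\sigma$\\ \hline
Linear time-invariant & $\min\{1,\sigma\sqrt n\}$ & $\min\{1,\sigma\log n\}$ & $\sigma$\\ \hline
\end{tabular}
\caption{Order of the price of local measurements on $\{1,\dots,n\}^d$ under the hypotheses of Theorem \ref{thm:grid}.}\label{tab}
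\end{table}

\section{Preliminaries}

\subsection{Notation}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm. On $\mathbb R^N$, $\langle x,y\rangle=x^\top y/N$ and $\|x\|^2=\langle x,x\rangle$, so that $\|x\|$ is the $L_2[0,1]$ norm of the associated step function.
\item Throughout, $A=A^\top$, $|A_{ij}|\le L/N$, $|a|\le L$ and $Q_{ii}\le1$, where $L\ge1$. We write $\bbA=a\bbI+A$.
\item $\lambda_k$ are the eigenvalues of $A$, ordered by decreasing modulus, with eigenvectors $f_k$ orthonormal for $\langle\cdot,\cdot\rangle$.
\item $W$ is a centred Gaussian vector with covariance $Q$. For a set $B$ of nodes, $W_B$ and $Q_B$ denote restrictions to $B$.
\item $\cN_i$ consists of $i$ and its neighbours in the undirected measurement graph.
\item $c$ and $C$ are positive constants depending only on the parameters named in the statement being proved, and $X\asymp Y$ means $cY\le X\le CY$.
\end{itemize}

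\subsection{Admissible Controls}

The model is known to all nodes, and they may share a random seed independent of $w$.

\begin{definition}
A control $u$ is \emph{admissible} if the solution $(x,u)$ of (\ref{sys}) is adapted to the seed and $w$, if $\bE\int_0^T|u|^2dt<\infty$ for all $T$, and if each $u_i$ is progressively measurable for the filtration generated by the seed and $x_{\cN_i}$. It is \emph{linear} if
\[
u_i(t)=\int_0^t k_i(t,t')^\top dx_{\cN_i}(t')
\]
with deterministic, measurable, locally bounded kernels $k_i$. It is \emph{time-invariant} if these kernels depend only on $t-t'$.
\end{definition}

Since $x_0=0$, this includes static gains, delays, and finite dimensional dynamic controllers started from rest. Sampled-data controllers are linear. Under a linear control, the drift of (\ref{sys}) solves a linear Volterra equation. Hence $(x_t,u_t)=\int_0^t\Phi(t,t')dw_{t'}$ with a deterministic locally bounded $\Phi$, which depends only on $t-t'$ in the time-invariant case.

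\subsection{Long-Range Average}

Let $g(\lambda)=\lambda+\sqrt{\lambda^2+1}$ and $S=g(\bbA)$, so that $2\bbA S-S^2+\bbI=0$. The centralized optimal control is $-Sx$, and its cost is $J^*=\operatorname{trace}(SQ)/N$. Put
\[
s=g(a),\qquad h=s-a=\sqrt{a^2+1},\qquad K=S-s\bbI .
\]
Since $0<g'<2$, we have $K=A\psi(A)$ with $|\psi|\le2$. Thus $Kf_k=\kappa_kf_k$ with $|\kappa_k|\le2|\lambda_k|$. The rows of $K$ have Euclidean norm at most $2L/\sqrt N$, and so $|(Kz)_i|\le2L\|z\|$.

Let $\Delta\le\Dl\le\Dt$ be the infima of $J(u)-J^*$ over admissible, linear, and time-invariant linear controls. For a given control define
\[
e=u+Sx,\qquad \beta=\bbA x+u,\qquad \cE_T=\frac1T\int_0^T\bE\|e_t\|^2dt,\qquad \cE_T^+=1+\cE_T .
\]

\begin{lemma}\label{lem:basic}
For every admissible control the following hold, with $C=C(L)$.
\begin{enumerate}
\item[(a)] $\liminf_T\cE_T\le J(u)-J^*\le\limsup_T\cE_T$.
\item[(b)] $\bE\|x_t\|^2\le1+\int_0^t\exp(t'-t)\bE\|e_{t'}\|^2dt'$, and $\int_0^T\bE(\|x\|^2+\|\beta\|^2)dt\le CT\cE_T^+$.
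\item[(c)] $\bE\|x_{t'}-x_t\|^2\le2(t'-t)\big(1+\int_t^{t'}\bE\|\beta\|^2\big)$ for $t\le t'$.
\item[(d)] If $\cE_T\le\epsilon\,\cE_T^+$ for all $T$ in an arithmetic progression, then either $u$ or the static control $-(2L+1)x$ has $J-J^*\le C\min\{1,\epsilon\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
It\^o's formula and the Riccati equation give
\[
\bE\int_0^T(\|x\|^2+\|u\|^2)dt=TJ^*+T\cE_T-\bE\langle x_T,Sx_T\rangle .
\]
As $S\succ0$, the upper bound in (a) follows. If $J(u)<\infty$, then $\bE\|x_T\|^2$ is bounded along some sequence $T\to\infty$, which gives the lower bound.

Next, $\beta=(\bbA-S)x+e$ and $\bbA-S\preceq-\bbI$. Hence $\frac d{dt}\bE\|x\|^2\le-\bE\|x\|^2+\bE\|e\|^2+1$, which gives (b). Part (c) is the Cauchy--Schwarz inequality. In (d), if $\epsilon\le1/2$ then $\limsup\cE_T\le2\epsilon$. Otherwise use the static control, whose cost is at most $C$.
\end{proof}

\section{Decentralized Linear Quadratic Control}

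\subsection{Attaining the Graphon Value}

\begin{theorem}[General networks]\label{thm:upper}
Let $0<\sigma\le1$, and suppose that the measurement graph has a spanning tree $\mathcal T$ with
\begin{equation}\label{contrast}
\frac1N\sum_{\{i,j\}\in\mathcal T}\Var(W_i-W_j)\le\sigma^2 .
\end{equation}
Then, with $C=C(L)$,
\[
\Delta\le C\sigma\log(2/\sigma),\qquad\text{and}\qquad \Delta\le C(r\sigma+\lambda_{r+1}^2)\quad\text{for }1\le r<N .
\]
\end{theorem}
\noindent\textit{Proof:} See Appendix \ref{app:upper}.
\medskip

The first bound needs no structure in $A$ beyond bounded weights. The controls use $Q$ only through upper bounds on the variances in (\ref{contrast}).

\begin{corollary}[Decentralized Q-LQG convergence]\label{cor:graphon}
Consider systems (\ref{sys}) with $N\to\infty$ and with $a$ and $L$ fixed. Suppose that the step graphons $\bA^{[N]}$ of $NA$ converge in operator norm to $\bA$. Suppose also that the step functions $\boldsymbol w^{[N]}$ of $w_1$ converge in $L_2(\Omega\times[0,1])$ to the time one value $\boldsymbol w$ of a Q-noise with covariance operator $\mathbf Q$. If node $i$ measures only $x_{i-1},x_i,x_{i+1}$, then
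\[
\inf_{u\ \mathrm{admissible}}J(u)\longrightarrow\operatorname{trace}\big(g(a\bbI+\bA)\,\mathbf Q\big),
\]
which is the centralized long-range average value of the graphon system.
\end{corollary}

\begin{proof}
For the path, the left side of (\ref{contrast}) equals
\[
\int_0^{1-1/N}\bE\big(\boldsymbol w^{[N]}(\alpha+1/N)-\boldsymbol w^{[N]}(\alpha)\big)^2d\alpha .
\]
This tends to zero, because $\boldsymbol w^{[N]}\to\boldsymbol w$ and translation is continuous in $L_2$. Theorem \ref{thm:upper} gives $\Delta\to0$. Finally $J^*=\bE\langle\boldsymbol w^{[N]},g(a\bbI+\bA^{[N]})\boldsymbol w^{[N]}\rangle$, and $g(a\bbI+\bA^{[N]})$ converges in operator norm.
\end{proof}

These are the modes of convergence used in \cite{DC}. No continuity of the limit kernels is needed.

\subsection{A Lower Bound for All Controls}

\begin{theorem}\label{thm:lower}
Suppose that $Q\succeq\sigma^2\bbI$, that $|\cN_i|\le D$ for all $i$, and that
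\[
\Var\big((KW)_i\mid W_{\cN_i}\big)\ge q>0
\]
for at least $qN$ nodes $i$. Then $\Delta\ge c\sigma$ for $N\ge N_0$, where $c$ and $N_0$ depend only on $L,D,q$.
\end{theorem}
\noindent\textit{Proof:} See Appendix \ref{app:lower}.
\medskip

The variance condition says that the optimal correction $Kx$ responds to noise that the node does not see. When Theorems \ref{thm:upper} and \ref{thm:lower} apply with comparable values of $\sigma$, they agree up to the logarithm, and up to a constant if $A$ has bounded rank.

\section{Low Rank Graphons}\label{sec:lowrank}

Let the nodes be $\{1,\dots,n\}^d$, so that $N=n^d$, and let $\cN_i=\{j:|j-i|_\infty\le\rho\}$. The coupling $A$ remains dense. Make the following assumptions, which are verified for standard models in Section \ref{sec:examples}.
\begin{itemize}
\item \textbf{(G1)} $A$ has rank $r$, and for $k\le r$, $\max_i|f_k(i)|\le L$ and $f_k^\top Q^{-1}f_k\le L$.
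\item \textbf{(G2)} $Q\succeq\sigma^2\bbI$ with $\sigma>0$, and $\Var(W_i-W_j)\le L\sigma^2$ whenever $|i-j|_\infty=1$.
\item \textbf{(G3)} There is a cube $B$ of nodes, of side at least $qn$, with $\Var((KW)_i\mid W_B)\ge q>0$ for all $i\in B$.
\end{itemize}
The last bound in (G1) says that the eigenvectors are regular relative to the noise. Define
\[
\Theta=\sum_{m=1}^nm^{-d/2}\asymp\begin{cases}\sqrt n,&d=1,\\ \log n,&d=2,\\ 1,&d\ge3,\end{cases}
\qquad\qquad
\Xi=\begin{cases}\log n,&d=1,\\ 1,&d\ge2.\end{cases}
\]

\begin{theorem}[Price of local measurements]\label{thm:grid}
Assume (G1)--(G3), and let $\rho\ge4\rho_*$, where $\rho_*=\lceil(2dr+r+1)^{1/d}\rceil$. Then for $n\ge n_0$,
\[
\Delta\asymp\sigma,\qquad \Dl\asymp\min\{1,\sigma\sqrt\Xi\},\qquad \Dt\asymp\min\{1,\sigma\Theta\}.
\]
The constants and $n_0$ depend only on $d,r,L,q,\rho$. The second order is attained by a periodic linear controller, and the third by a static feedback.
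\end{theorem}

\begin{proof}
By (G2), condition (\ref{contrast}) holds with $L\sigma^2$ in place of $\sigma^2$. Theorem \ref{thm:upper} gives $\Delta\le C\sigma$; if $L\sigma^2>1$, use the static control of Lemma \ref{lem:basic}(d). The nodes in the middle third of $B$ have $\cN_i\subset B$, so Theorem \ref{thm:lower} gives $\Delta\ge c\sigma$. The remaining bounds follow from Propositions \ref{prop:static}, \ref{prop:periodic} and \ref{prop:linlower} below, together with $\Dl\ge\Delta$.
\end{proof}

In the rest of this section the hypotheses of Theorem \ref{thm:grid} are in force.

\subsection{Channels in the Orthogonal Complement}

In the centralized low rank theory \cite{GC21,DC}, the complement of $\operatorname{span}(f_1,\dots,f_r)$ carries decoupled scalar dynamics. Here it carries the messages.

Choose a power of two $n'$ with $\rho_*\le n/n'<2\rho_*$. Split the grid into $N'=(n')^d$ boxes, called \emph{cells}, with sides between $\rho_*$ and $2\rho_*$. Label them by $\cc\in\{0,\dots,n'-1\}^d$. Every node sees all of its own cell and of the adjacent cells.

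By a dimension count, each cell supports $2dr$ Euclidean orthonormal vectors $\phi$ that are orthogonal to $f_1,\dots,f_r$ and to the constant vector. We use controls of the form
\begin{equation}\label{cellcontrol}
u_i=-sx_i-\sum_{k\le r}\kappa_kf_k(i)\,m_{\cc,k}+\sum_\phi\phi(i)\,v_\phi,\qquad i\in\cc .
\end{equation}
Here $v_\phi$ is a signalling input, and $m_\cc\in\mathbb R^r$ is the estimate held in cell $\cc$ of
\[
y=\sum_\cc y_\cc,\qquad y_\cc=\frac1N\sum_{i\in\cc}\big(f_k(i)\big)_{k\le r}\,x_i .
\]

\begin{lemma}\label{lem:channel}
Under (\ref{cellcontrol}), $Y_\phi=\phi^\top x$ satisfies
\begin{equation}\label{channel}
dY_\phi=(-hY_\phi+v_\phi)dt+dn_\phi,
\end{equation}
where $n_\phi=\phi^\top w$ has variance rate at most $C\sigma^2$. Moreover,
\begin{equation}\label{ecell}
\|e\|^2\le\frac C{N'}\Big(\sum_\cc|y-m_\cc|^2+\sum_\phi v_\phi^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
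We have $\phi^\top A=0$, and $\phi$ is orthogonal to the restriction of each $f_k$ to any cell. This gives (\ref{channel}). The entries of $\phi$ sum to zero, so $\phi^\top W$ is a bounded combination of differences $W_i-W_j$ within one cell, and (G2) applies. Finally, on cell $\cc$ we have $e_i=\sum_k\kappa_kf_k(i)(y_k-m_{\cc,k})+\sum_\phi\phi(i)v_\phi$, and the $f_k$ are bounded.
\end{proof}

The cells are now organized in a tree rooted at $0$. The parent $\pa(\cc)$ of $\cc\neq0$ is obtained by subtracting one from the first coordinate of smallest $2$-adic valuation, where zero has infinite valuation. Let $\pth(\cc)$ list the non-root cells from $\cc$ towards the root. Let $N_\cc$ be the number of cells in the subtree of $\cc$, and let $\mu_\cc=N_\cc/N'$.

\begin{lemma}\label{lem:tree}
The $m$th cell $\cc'$ of any path has $N_{\cc'}\ge(m/2d)^d$. Consequently,
\begin{gather}
\sum_{\cc'\in\pth(\cc)}N_{\cc'}^{-1/2}\le C\Theta,\qquad \frac1{N'}\sum_{\cc\ne0}N_\cc^{1/2}\le C\Theta,\label{tree1}\\
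\sum_{\cc'\in\pth(\cc)}N_{\cc'}^{-1}\le C\,\Xi,\qquad \frac1{N'}\sum_{\cc\ne0}\log(2N_\cc)\le C\,\Xi.\label{tree2}
\end{gather}
\end{lemma}

\begin{proof}
Consider a dyadic cube of labels of side $2^k$. Any label in it other than its lowest corner has a coordinate of valuation less than $k$, so its parent is still in the cube. Every path from the cube therefore reaches this corner within $d(2^k-1)$ steps, and the subtree of the corner has at least $2^{kd}$ cells. For $m\ge d$, take the largest $k$ with $d2^k\le m$ to get the first claim. For $m<d$ the claim is trivial.

Paths have at most $dn$ cells, so the path sums follow. For the averages, use
\[
\sum_{\cc\neq0}F(N_\cc)=\sum_\cc\ \sum_{\cc'\in\pth(\cc)}F(N_{\cc'})/N_{\cc'} .
\]
For the last bound, use $\log(2N_\cc)\le CN_\cc^{1/4}$ if $d\ge2$, and $N_\cc\le n$ if $d=1$.
\end{proof}

Each $\cc\ne0$ is given an \emph{upward link} $Y_\cc^\uparrow\in\mathbb R^r$, made of $r$ channels located in $\cc$. It is also given a \emph{downward link} $Y_\cc^\downarrow\in\mathbb R^r$, made of $r$ channels located in $\pa(\cc)$. Distinct links use distinct channels, and both ends of a link observe it. Unused channels have $v_\phi=0$.

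\subsection{Low Rank Linear Controllers}

Partial sums of $y$ are passed up the tree and the total is passed down. For the static controller, put $k_\cc=\sqrt{N_\cc}/\sigma$ and
\begin{equation}\label{static}
\begin{gathered}
\hat z_\cc=\mu_\cc Y_\cc^\uparrow/\sigma,\qquad z_\cc=y_\cc+\sum_{\pa(\cc')=\cc}\hat z_{\cc'},\qquad m_0=z_0,\qquad m_\cc=Y^\downarrow_\cc/\sigma\quad(\cc\neq0),\\
v_\cc^\uparrow=\sigma k_\cc(z_\cc-\hat z_\cc)/\mu_\cc,\qquad v_\cc^\downarrow=\sigma k_\cc(m_{\pa(\cc)}-m_\cc).
\end{gathered}
\end{equation}
Each $u_i$ in (\ref{cellcontrol}) is then a fixed linear function of the current value of $x_{\cN_i}$. The plant itself stores the estimates.

\begin{proposition}\label{prop:static}
For a suitable choice of the signs of the vectors $\phi$, either (\ref{cellcontrol}), (\ref{static}) or the control $-(2L+1)x$ has $J-J^*\le C\min\{1,\sigma\Theta\}$.
\end{proposition}
\noindent\textit{Proof:} See Appendix \ref{app:static}.

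\begin{proposition}\label{prop:periodic}
Some periodic linear controller has $J-J^*\le C\min\{1,\sigma\sqrt\Xi\}$.
\end{proposition}
\noindent\textit{Proof:} See Appendix \ref{app:periodic}.

\subsection{Limits of Linear Control}

\begin{proposition}\label{prop:linlower}
Every time-invariant linear control has $\liminf\cE_T\ge c\min\{1,\sigma\Theta\}$. If $d=1$, every linear control has $\liminf\cE_T\ge c\min\{1,\sigma\sqrt{\log n}\}$.
\end{proposition}
\noindent\textit{Proof:} See Appendix \ref{app:linlower}.
\medskip

The proof shows that under a linear control, information cannot spread faster than a percolation process. The rate of this process at a node is, up to a constant, its excess control power divided by $\sigma^2$.

\textit{Remark:} By Fatou's lemma, these bounds persist if a linear controller is drawn at random. The gaps in Table \ref{tab} are therefore not due to the shared seed.

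\section{Examples}\label{sec:examples}

Place node $i$ at $\alpha_i=(i-\mathbf 1)/n\in[0,1]^d$. Let $A_{ij}=\bA(\alpha_i,\alpha_j)/N$, where $\bA$ is a fixed nonzero symmetric kernel of rank $r$ with $C^\infty$ eigenfunctions on the closed cube. Call a function \emph{regular} if its vector of samples $\chi$ satisfies $\sup_n\chi^\top Q^{-1}\chi<\infty$.

If the eigenfunctions of $\bA$ and all smooth interior bump functions are regular, then (G1) and (G3) hold for large $n$. Indeed, the Gram matrix of the sampled eigenfunctions tends to the identity. So the $f_k$ are bounded linear combinations of these samples, which gives (G1). For the same reason $NK_{ij}-\boldsymbol K(\alpha_i,\alpha_j)\to0$ uniformly, where $\boldsymbol K=g(a\bbI+\bA)-s\bbI$ is a nonzero continuous kernel.

Choose distinct interior points with $\boldsymbol K(\alpha,\alpha')\ne0$. Take a small cube $B$ about $\alpha$, and a nonnegative bump $\chi$ about $\alpha'$ that vanishes on $B$. For $i\in B$ and any vector $\pi$ supported in $B$, the Cauchy--Schwarz inequality gives
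\[
\Var\big((KW)_i-\pi^\top W\big)\ge\frac{(K\chi)_i^2}{\chi^\top Q^{-1}\chi}\ge q .
\]
This is (G3).

\subsection{Brownian Spatial Covariance}

Let $d=1$, $Q_{ij}=1-\max(\alpha_i,\alpha_j)$ and $\bA(\alpha,\alpha')=(\alpha^2-1)(\alpha'^2-1)$. Both kernels are examples in \cite{DC}. Here
\[
\chi^\top Q^{-1}\chi=n\sum_{i=1}^n(\chi_i-\chi_{i+1})^2,\qquad\text{with }\chi_{n+1}=0 .
\]
Smooth functions vanishing at $1$ are thus regular, and (G2) holds with $\sigma^2=1/(4n)$. For any fixed $\rho\ge16$, Theorem \ref{thm:grid} gives
\[
\Delta\asymp n^{-1/2},\qquad \Dl\asymp\Big(\frac{\log n}n\Big)^{1/2},\qquad \Dt\asymp1 .
\]
The plant and the cost are time-invariant. Nevertheless, time-invariant linear controllers stay a fixed distance from the graphon value, while periodic ones converge to it.

\subsection{Rough Q-noise and Idiosyncratic Noise}

Let $0<H<1$ and
\[
Q_{ij}=\int_{\mathbb R^d}\exp\big(\mathrm i\,\xi\cdot(\alpha_i-\alpha_j)\big)\Psi(\xi)d\xi+\nu^2\delta_{ij},\qquad \Psi(\xi)\asymp(1+|\xi|)^{-d-2H},
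\]
with $\Psi$ even and $Q_{ii}\le1$. This is a Mat\'ern type Q-noise plus independent noise of size $\nu$.

Restricting the integral to $[-\pi n,\pi n]^d$ and using Parseval's identity gives $Q\succeq c(n^{-2H}+\nu^2)\bbI$. Adjacent nodes have $\Var(W_i-W_j)\le C(n^{-2H}+\nu^2)$. A smooth function has a compactly supported smooth extension $\chi$, and it is regular because $\int|\hat\chi|^2/\Psi<\infty$. Theorem \ref{thm:grid} therefore applies, for fixed $\rho\ge4\rho_*$, with $\sigma\asymp n^{-H}+\nu$. There are three consequences.
\begin{itemize}
\item For fixed $\nu$, the price $\Delta$ tends to zero if and only if $\nu=0$, that is, if the disturbance is a pure Q-noise.
\item For $\nu=0$ and $d=1$, time-invariant linear controllers attain the centralized value in the limit if and only if $H>1/2$.
\item For $\nu=0$ and $d\ge2$, a static feedback attains it for every $H$.
\end{itemize}

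\section{Future Directions}

Three questions remain. First, for networks of unbounded rank, Theorems \ref{thm:upper} and \ref{thm:lower} differ by a logarithm, and we do not know whether it is needed. Second, the linear rows of Table \ref{tab} use (G1). They are not claimed for unweighted random graphs, whose edge fluctuations may provide further channels. Third, all the constructions use exact measurements, and gains or bandwidths that grow as $\sigma\to0$. Sensor noise, actuator limits and general input and cost operators are not treated here.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

For each edge of $\mathcal T$ put $\sigma_{ij}^2=\Var(W_i-W_j)+\sigma^2$, so that $\sum_{\mathcal T}\sigma_{ij}^2\le2N\sigma^2$.

\subsection{Sending an Integer}

Feedback permits error-free transmission at finite energy \cite{PPV}. The following version uses a Doob transform, and tolerates a drift that is unknown to both ends.

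\begin{lemma}\label{lem:send}
On a time slot $[0,\epsilon]$, let the nodes apply $u^0=-sx-z$, where $z$ is fixed at the start of the slot. Let node $i$ hold an integer $\iota$. Suppose that $z$, $\iota$ and the initial state are square integrable. If $\epsilon\le\epsilon_0(N,L)$, then node $i$ can add an input $v$, depending only on $\iota$ and $x_i-x_j$, such that its tree neighbour $j$ recovers $\iota$ almost surely and
\[
\bE\int_0^\epsilon v^2dt\le16\,\sigma_{ij}^2\,\bE\log(2+|\iota|)+8N\,\bE\int_0^\epsilon\|\beta^0\|^2dt,\qquad \beta^0=\bbA x+u^0 .
\]
\end{lemma}

\begin{proof}
Let $Y_t$ be the increment of $x_i-x_j$ since the start of the slot. Then
\[
dY=(\zeta+v)dt+d(w_i-w_j),\qquad \zeta=\beta^0_i-\beta^0_j,\qquad \zeta^2\le2N\|\beta^0\|^2 .
\]
Choose disjoint compact intervals $\mathcal I_\iota$, $\iota\in\mathbb Z$, of measure $1/(4+4\iota^2)$ under the centred normal law of variance $\sigma_{ij}^2\epsilon$. This is possible because these numbers sum to less than one. With $Z$ standard normal, put
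\[
\varphi(t,y)=-\log\mathbb P\big(y+\sigma_{ij}\sqrt{\epsilon-t}\,Z\in\mathcal I_\iota\big)\ge0,\qquad v=-\sigma_{ij}^2\varphi_y(t,Y_t).
\]
Then $\varphi_t+\frac12\sigma_{ij}^2(\varphi_{yy}-\varphi_y^2)=0$. Also $0\le\varphi_{yy}\le\sigma_{ij}^{-2}(\epsilon-t)^{-1}$, where the lower bound holds because convolution preserves log-concavity. The closed loop thus has a unique strong solution on $[0,\epsilon)$.

As $\varphi_{yy}\ge0$ and $\Var(W_i-W_j)\le\sigma_{ij}^2$, the drift of $\sigma_{ij}^2\varphi(t,Y_t)$ is at most $-v^2/2-\zeta v\le\zeta^2-v^2/4$. Let $T_k$ be the earlier of $\epsilon-1/k$ and the time at which $\int v^2$ reaches $k$. Then
\begin{equation}\label{doob}
\sigma_{ij}^2\,\bE\varphi(T_k,Y_{T_k})+\frac14\bE\int_0^{T_k}v^2\le\sigma_{ij}^2\,\bE\log(4+4\iota^2)+\bE\int_0^{T_k}\zeta^2 .
\end{equation}
Apart from $v$, the state equation is linear. Gronwall's inequality bounds the last term by a finite constant plus $C(N,L)\epsilon^2\,\bE\int_0^{T_k}v^2$. For small $\epsilon$, the left side of (\ref{doob}) is therefore bounded in $k$.

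It follows that $\bE\int_0^\epsilon v^2<\infty$, that $T_k\to\epsilon$, and that the solution extends continuously to time $\epsilon$. By Fatou's lemma, $\liminf_k\varphi(T_k,Y_{T_k})<\infty$ almost surely. This forces $Y_\epsilon\in\mathcal I_\iota$, so node $j$ can read $\iota$. Letting $k\to\infty$ in (\ref{doob}) gives the energy bound.
\end{proof}

\subsection{The Protocol}

We combine a dyadic decomposition of time, as in \cite{DNPR}, with multilevel sampling \cite{Giles}. Choose $\tau=2^{-p}\in(\sigma/4,\sigma/2]$ and put $t_m=m\tau$. The \emph{level} of $m\ge1$ is the largest $\ell\le p$ with $2^\ell\mid m$. Put $m^-=m-2^\ell$ if $\ell<p$, and $m^-=0$ if $\ell=p$. Let $X_m=x(t_m)-x(t_{m^-})$.

For real $\xi$, let $[\xi]$ be its unbiased random rounding to an adjacent integer, made with a fresh part of the seed. Then $\Var[\xi]\le\min\{1,|\xi|\}$ and $\bE|[\xi]|=|\xi|$.

During round $m$, that is, on $[t_m,t_{m+1})$, all nodes obtain the same vector $Z_m$ by one of two schemes. Let $\ell$ be the level of $m$.
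\begin{itemize}
\item \textit{Scheme I.} Put $K_*=K$, $R=p+1$ and $\delta_\ell=(2^\ell\tau)^{1/2}$. The seed selects $2^\ell$ independent uniform nodes $j$. Each one sends $\iota_j=[X_{m,j}/\delta_\ell]$ over all edges of $\mathcal T$. Set $Z_m=2^{-\ell}\delta_\ell\sum_jNK_{\cdot j}\,\iota_j$.
\item \textit{Scheme II.} Put $K_*=\sum_{k\le r}\kappa_k\langle f_k,\cdot\rangle f_k$, $R=r$ and $\delta_\ell=2^{-\ell}\tau^{1/2}$. Node $i$ forms $\iota_{ik}=[f_k(i)X_{m,i}/(N\delta_\ell)]$ for $k\le r$. Subtree sums of these integers are passed to a root of $\mathcal T$, and the totals are passed back. Set $Z_m=\delta_\ell\sum_k\kappa_kf_k\sum_i\iota_{ik}$.
\end{itemize}
The integers are sent one at a time by Lemma \ref{lem:send}, in slots of total length at most $\tau^2$ per round.

Put $z_m=z_{m^-}+Z_m$ and $z_0=z_{-1}=0$, with the convention $x(t_{-1})=0$. In round $m$ the control is $u=-sx-z_{m-1}+v$, where $v$ is the input of the current sender. By induction over the slots, this control is admissible. In round $m$,
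\begin{equation}\label{esplit}
e=(K-K_*)x+K_*\big(x-x(t_{m-1})\big)+\big(K_*x(t_{m-1})-z_{m-1}\big)+v .
\end{equation}

\subsection{The Cost}

Fix an integer $T=M\tau$. Let $\sum^{(\ell)}$ denote summation over the indices $m<M$ of level $\ell$, of which there are at most $2^{-\ell}M$. Then
\begin{equation}\label{level}
\textstyle\sum^{(\ell)}\bE\|X_m\|^2\le CT\cE_T^+ .
\end{equation}
For $\ell<p$, this follows from Lemma \ref{lem:basic}(b),(c), since the intervals $[t_{m^-},t_m)$ are disjoint. For $\ell=p$, it follows from Lemma \ref{lem:basic}(b).

The errors $\varepsilon_m=Z_m-K_*X_m$ have mean zero given the noise and the parts of the seed used in earlier rounds. Hence they are orthogonal. The vector $z_m-K_*x(t_m)$ is the sum of these errors along the chain $m,m^-,(m^-)^-,\dots$, and an index of level $\ell$ belongs to at most $2^\ell$ such chains. Therefore
\[
\mathrm{Err}:=\frac1M\sum_{m<M}\bE\|z_m-K_*x(t_m)\|^2\le\frac1M\sum_{\ell\le p}2^\ell\,{\textstyle\sum^{(\ell)}}\bE\|\varepsilon_m\|^2 .
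\]
For a tree edge, let $\mathrm{Load}$ be the sum of $\bE\log(2+|\iota|)$ over all integers sent across it before time $T$. We claim that in both schemes
\begin{equation}\label{errload}
\mathrm{Err}\le CR\tau\cE_T^+,\qquad \mathrm{Load}\le CRM\cE_T^+ .
\end{equation}

In Scheme I, $\|NK_{\cdot j}\|\le2L$, so
\[
\bE\|\varepsilon_m\|^2\le C2^{-\ell}(\bE\|X_m\|^2+\delta_\ell^2),\qquad \bE\iota_j^2\le1+\bE\|X_m\|^2/\delta_\ell^2 .
\]
By (\ref{level}), each level contributes at most $C\tau\cE_T^+$ to Err and $CM\cE_T^+$ to Load.

In Scheme II, $\sum_i|f_k(i)X_{m,i}|/N\le\|X_m\|$. Hence $\bE\|\varepsilon_m\|^2\le Cr\delta_\ell\bE\|X_m\|$, and each transmitted integer has $\bE|\iota|\le\bE\|X_m\|/\delta_\ell$. By (\ref{level}), $\sum^{(\ell)}\bE\|X_m\|\le CM2^{-\ell/2}(\tau\cE_T^+)^{1/2}$. Level $\ell$ thus contributes at most $Cr\tau2^{-\ell/2}\cE_T^+$ to Err. By Jensen's inequality, it contributes at most
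\[
2rM2^{-\ell}\log\big(2+C2^{3\ell/2}(\cE_T^+)^{1/2}\big)
\]
to Load. Both series in $\ell$ converge, which proves (\ref{errload}).

Lemma \ref{lem:basic}(b) gives $M^{-1}\sum_{m<M}\sup_{t\in[t_{m-1},t_{m+1}]}\bE\|x_t\|^2\le C\cE_T^+$. In round $m$ we have $\beta^0=(\bbA-s\bbI)x-z_{m-1}$, and the slots fill at most a fraction $\tau$ of the round. Lemma \ref{lem:send} therefore gives
\[
\frac1T\int_0^T\bE\|v\|^2dt\le\frac{C\sigma^2}T\max_{\mathcal T}\mathrm{Load}+C\tau(\cE_T^++\mathrm{Err})\le CR\Big(\frac{\sigma^2}\tau+\tau\Big)\cE_T^+ .
\]
By Lemma \ref{lem:basic}(c), the second term of (\ref{esplit}) has time-averaged mean square at most $C\tau\cE_T^+$. Altogether,
\[
\cE_T\le C\big(\|K-K_*\|_{\mathrm{op}}^2+R\sigma\big)\cE_T^+ .
\]
In Scheme I, $K=K_*$ and $R\le C\log(2/\sigma)$. In Scheme II, $\|K-K_*\|_{\mathrm{op}}\le2|\lambda_{r+1}|$. Lemma \ref{lem:basic}(d) completes the proof. \hfill$\square$

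\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{Reduction to Estimation}

This subsection is also used in Appendix \ref{app:linlower}. Since $Q\succeq\sigma^2\bbI$, we may enlarge the probability space and write $w=w'+\sigma b/\sqrt2$. Here $b$ is a standard Brownian motion, and $w'$ is an independent Brownian motion with covariance $Q'=Q-\sigma^2\bbI/2\succeq Q/2$. Let $\cF_t$ be generated by the seed, $b$ and $w'$. Write $|\xi|_B^2=\xi_B^\top(Q'_B)^{-1}\xi_B$.

Let $I$ be a set of at least $qN$ nodes. Suppose that each $i\in I$ has a set $B=B_i\supset\cN_i$ such that
\begin{equation}\label{setup}
\Var\big((KW)_i\mid W_B\big)\ge q,\qquad |Az|_B\le\Lambda\|z\|\quad\text{for all }z .
\end{equation}
On a window $[t_0,t_1]$ of length $\tau$, a tilde denotes the increment since $t_0$. For all nodes $j$ define
\[
p_j=u_j+sx_j+(Kx_{t_0})_j=e_j-(K\tilde x)_j .
\]
For $j\in B$ put
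\[
Y_j(t)=\int_{t_0}^tp_j+\frac\sigma{\sqrt2}\,\tilde b_j(t),\qquad Y_j^0(t)=\int_{t_0}^t(A\tilde x)_j+\tilde w'_j(t).
\]
For $U\subset B$, let $\cG_t^U$ be generated by $\cF_{t_0}$ and by the paths of $Y^0_B$ and $Y_U$ up to time $t$. For $j\in B$,
\[
dx_j=\big(-hx_j+((A-K)x_{t_0})_j\big)dt+dY_j+dY_j^0 .
\]
Thus $x_U$ is adapted to $\cG^U$, and \emph{$p_j$ is adapted to $\cG^{\cN_j}$ whenever $\cN_j\subset B$}.

Regress $(K\tilde w'(t_1))_i$ on $\tilde w'_B(t_1)$, writing
\[
(K\tilde w'(t_1))_i=\pi^\top\tilde w'_B(t_1)+\theta_i .
\]
The residual $\theta_i$ is Gaussian and independent of $\cF_{t_0}$. Since $Q'\succeq Q/2$, we have $\Var\theta_i\ge q\tau/2$. Also $\pi^\top Q'_B\pi\le4L^2$. On the window, $b$ and $w'_B$ remain Brownian motions for $\cH_t=\cF_t\vee\sigma(\theta_i)$. Define the relative estimation error
\[
V^i_U(t)=\bE\big(\theta_i-\bE[\theta_i\mid\cG^U_t]\big)^2\big/\Var\theta_i .
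\]

\begin{lemma}\label{lem:window}
There is $c_0=c_0(L,q)\in(0,1)$ with the following property. If $\tau\le c_0$, $\Lambda\tau\le c_0$, $N\ge1/c_0$ and $\liminf\cE_T<c_0\tau$, then some window of length $\tau$ satisfies
\begin{equation}\label{window}
\sup_{t_0\le t\le t_1}\bE\|\tilde x_t\|^2\le C\tau,\qquad \int_{t_0}^{t_1}\bE\|p\|^2dt\le C\tau^2,\qquad \frac1{|I|}\sum_{i\in I}V^i_{\cN_i}(t_1)\le\frac14 .
\end{equation}
\end{lemma}

\begin{proof}
Take a large $T$ with $\cE_T<c_0\tau$. By Lemma \ref{lem:basic}(b), $T^{-1}\int_0^T\bE\|x\|^2\le2$. Averaging over $t_0\in[0,T-\tau]$ gives a window with
\[
\frac{\bE\|e_{t_1}\|^2}{c_0\tau}+\frac1\tau\int_{t_0}^{t_1}\bE\Big(\frac{\|e\|^2}{c_0\tau}+\|x\|^2\Big)dt\le5 .
\]
On this window $\int\bE\|\beta\|^2\le C\tau$. The first two bounds follow, with $C$ independent of $c_0$. Next,
\begin{gather*}
e_i(t_1)=\theta_i+\big(p_i(t_1)+\pi^\top Y_B^0(t_1)\big)+R_i,\\
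R_i=\Big(K\int_{t_0}^{t_1}\beta\Big)_i+\frac\sigma{\sqrt2}\big(K\tilde b(t_1)\big)_i-\pi^\top\int_{t_0}^{t_1}(A\tilde x)_B .
\end{gather*}
The bracket in the first line is $\cG_{t_1}^{\cN_i}$-measurable. The row bound on $K$, the inequality $\sigma\le1$ and (\ref{setup}) give
\[
\bE R_i^2\le C\tau(\tau+N^{-1}+\Lambda^2\tau^2).
\]
Since $V^i_{\cN_i}(t_1)\Var\theta_i\le2\bE e_i(t_1)^2+2\bE R_i^2$, the average in (\ref{window}) is at most $Cc_0$.
\end{proof}

\subsection{The Information Bound}

Take $B_i=\cN_i$. Then (\ref{setup}) holds with $\Lambda^2=2DL^2/\sigma^2$. Let $\tau=c_1\sigma$ with $c_1$ small, and suppose that $\liminf\cE_T<c_0\tau$, so that Lemma \ref{lem:window} applies.

We use two standard facts. First, the law of a standard Brownian motion plus $\int\zeta\,dt$, with $\zeta$ adapted, has relative entropy at most $\frac12\bE\int|\zeta|^2dt$ with respect to Wiener measure \cite[Prop.~1]{Leh}. Second, data having mutual information $\mathrm I$ with a Gaussian variable $\theta$ leave a mean square error of at least $\Var\theta\cdot\exp(-2\mathrm I)$ \cite[Ch.~10]{CT}.

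Apply the first fact conditionally on $\cH_{t_0}$. Since $\theta_i$ is independent of $\cF_{t_0}$, its mutual information $\mathrm I_i$ with $\cG_{t_1}^{\cN_i}$ satisfies
\[
2\mathrm I_i\le\int_{t_0}^{t_1}\bE\Big(|A\tilde x|_{\cN_i}^2+\frac2{\sigma^2}\sum_{j\in\cN_i}p_j^2\Big)dt .
\]
Each $j$ lies in at most $D$ of the sets $\cN_i$. By (\ref{window}), the average of $2\mathrm I_i$ over $I$ is at most $C\tau^2/\sigma^2=Cc_1^2$. By the second fact, the average of $V^i_{\cN_i}(t_1)$ is at least $1-Cc_1^2$. For small $c_1$ this contradicts (\ref{window}). Hence $\liminf\cE_T\ge c_0c_1\sigma$, and Lemma \ref{lem:basic}(a) concludes the proof. \hfill$\square$

\section{Proof of Proposition \ref{prop:linlower}}\label{app:linlower}

Let $B$ be the cube in (G3), let $I$ be its middle third, and let $B^\circ=\{j:\cN_j\subset B\}$. Use Appendix \ref{app:lower} with $B_i=B$, decreasing $q$ if necessary. We have
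\[
\xi_B^\top Q_B^{-1}\xi_B=\sup_{\operatorname{supp}\pi\subset B}\frac{(\pi^\top\xi)^2}{\pi^\top Q\pi}\le\xi^\top Q^{-1}\xi .
\]
So by (G1), condition (\ref{setup}) holds with $\Lambda^2=2rL^3$.

Let $\tau$ be at most a small constant. Suppose that a linear control has $\liminf\cE_T<c_0\tau$, and take the window of Lemma \ref{lem:window}. Put $\gamma_j(t)=2\sigma^{-2}\bE p_j(t)^2$.

If the control is time-invariant, then $\bE e_j(t)^2$ increases to a limit $P_j$, and $N^{-1}\sum_jP_j=\lim\cE_T<c_0\tau$. In that case we use instead the constant upper bounds $\gamma_j=2\sigma^{-2}(2P_j+C\tau)$. In both cases,
\begin{equation}\label{budget}
\Gamma_j:=\int_{t_0}^{t_1}\gamma_j\,dt\qquad\text{satisfies}\qquad \bar\Gamma:=\frac1N\sum_j\Gamma_j\le C\tau^2/\sigma^2 .
\end{equation}

\subsection{Comparison with Percolation}

The inequality (\ref{recursion}) below is a network converse to the error recursion that Domanovitz, Khina, Philosof and Kochman \cite{DKPK} derived for a linear relaying scheme on a line. Its form, indexed by sets, parallels Yates's equations for gossip \cite{Yates}.

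We use the filtering theorem \cite{FKK}, \cite[Ch.~8]{LS} in the following form. Suppose that $dY=\zeta\,dt+dn$, where $n$ is an $\cH$-Brownian motion with covariance $\Sigma\succ0$ and $\zeta$ is adapted and square integrable. Let $\theta\in L_2(\cH_{t_0})$, and let $\cG$ be the observation filtration. Then $\bE[\theta\mid\cG_t]$ is the integral of $\Cov(\theta,\zeta_t\mid\cG_t)\Sigma^{-1}$ against the innovation process.

For a linear control, all the variables are jointly Gaussian, so the conditional covariances are deterministic. Dropping the index $i$, we obtain
\[
-\Var\theta\cdot\dot V_U=\big|\Cov(\theta,A\tilde x\mid\cG^U_t)\big|_B^2+\frac2{\sigma^2}\sum_{j\in U}\Cov(\theta,p_j\mid\cG^U_t)^2 .
\]
The first term is at most $\Var\theta\cdot C\Lambda^2\tau$.

Let $U\subset B^\circ$ and $j\in U$. Then $p_j$ is adapted to $\cG^{U\cup\cN_j}$. So in the $j$th covariance, $\theta$ may be replaced by $\bE[\theta\mid\cG_t^{U\cup\cN_j}]-\bE[\theta\mid\cG_t^U]$, which has variance $(V_U-V_{U\cup\cN_j})\Var\theta$. The Cauchy--Schwarz inequality yields
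\begin{equation}\label{recursion}
\dot V_U\ge\sum_{j\in U}\gamma_j\,(V_{U\cup\cN_j}-V_U)-C\tau,\qquad V_U(t_0)=1 .
\end{equation}

Now give the nodes independent Poisson clocks of intensities $\gamma_j(t)$. Start from a set $U$ at time $t$ and run time backwards to $t_0$. Whenever the clock of a node $j$ in the current set rings, add $\cN_j$ to the set. Let $\Pi_U(t)$ be the probability that the set stays inside $B^\circ$.

For $U\not\subset B^\circ$ we have $\Pi_U=0$. For $U\subset B^\circ$, $\Pi_U$ satisfies (\ref{recursion}) with equality and without the last term. Descending induction on $U$ and Gronwall's inequality give
\[
V_U(t)+C\tau(t-t_0)\ge\Pi_U(t).
\]
Say that $i$ \emph{escapes} if the set started from $\cN_i$ at time $t_1$ leaves $B^\circ$. By (\ref{window}) and the smallness of $\tau$,
\begin{equation}\label{escape}
\frac1{|I|}\sum_{i\in I}\mathbb P(i\text{ escapes})\ge\frac12 .
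\end{equation}

A \emph{chain} from $i$ is a sequence of distinct nodes with $j_1\in\cN_i$ and $j_{k+1}\in\cN_{j_k}$. If $i$ escapes, there is a chain from $i$ whose clocks ring in succession and which ends within $2\rho$ of the complement of $B$. Such a chain has at least $cn$ nodes.

\subsection{Time-Varying Rates on the Line}

Let $d=1$. On each side of $I$, choose $m\ge cn$ disjoint blocks of $\rho$ consecutive nodes of $B$, at distance more than $2\rho$ from both $I$ and the ends of $B$. An escaping chain visits every block on one side. By (\ref{escape}), one of the two sides has a ring in each of its blocks with probability at least $1/4$.

Let $\Gamma^{(k)}$ be the sum of $\Gamma_j$ over the $k$th block on that side. Then $\prod_k(1-\exp(-\Gamma^{(k)}))\ge1/4$. By Jensen's inequality,
\[
m\exp(-n\bar\Gamma/m)\le\sum_k\exp(-\Gamma^{(k)})\le\log4 .
\]
Hence $\bar\Gamma\ge c\log n$.

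\subsection{Constant Rates}

For constant rates, the exploration is a first-passage percolation. After being added, node $j$ waits a time $\tau\xi_j/\Gamma_j$, where the $\xi_j$ are independent standard exponential variables. We use the same $\xi_j$ for all starting nodes. If $i$ escapes, then some chain $\mathcal C_i$ from $i$, with at least $cn$ nodes, satisfies $\sum_{j\in\mathcal C_i}\xi_j/\Gamma_j\le1$.

Call $i$ \emph{typical} if, for every $R\ge1$, every chain of $R$ nodes from $i$ has $\sum\sqrt{\xi_j}\ge c_2R$. There are at most $(2\rho+1)^{dR}$ such chains. Since $\bE\exp(-\sqrt\xi/c_2)\le2c_2^2$, each chain fails with probability at most $(6c_2^2)^R$. For small $c_2$, each $i$ is therefore typical with probability at least $3/4$.

By (\ref{escape}), there is a realization of $\xi$ for which the set $I'$ of typical escaping nodes has $|I'|\ge|I|/4\ge cN$. Fix it, and let $M_j$ be the number of $i\in I'$ with $j\in\mathcal C_i$. Then $\sum_jM_j\xi_j/\Gamma_j\le N$, and the Cauchy--Schwarz inequality gives
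\begin{equation}\label{gilbert}
\sum_j\sqrt{M_j\xi_j}\le N\bar\Gamma^{1/2}.
\end{equation}
The left side is a concave network cost of Gilbert's type \cite{Gil}. We bound it from below by splitting it into truncated costs, as in \cite{GE}.

For $R\le cn$, a node $j$ is among the first $R$ nodes of $\mathcal C_i$ for at most $\min\{M_j,CR^d\}$ of the indices $i$. Typicality thus gives
\[
\sum_j\min\{M_j,CR^d\}\sqrt{\xi_j}\ge c_2R\,|I'| .
\]
Multiply by $R^{-d/2}$ and sum over the powers of two $R\le cn$. For every $M\ge0$, two geometric series give $\sum_RR^{-d/2}\min\{M,CR^d\}\le C\sqrt M$. Hence
\[
\sum_j\sqrt{M_j\xi_j}\ge cN\sum_RR^{1-d/2}\ge cN\Theta .
\]
By (\ref{gilbert}), $\bar\Gamma\ge c\Theta^2$.

To conclude, take $\tau=c_3\min\{1,\sigma\Theta\}$ in the time-invariant case, and $\tau=c_3\min\{1,\sigma\sqrt{\log n}\}$ in the linear case with $d=1$. For small $c_3$, the lower bound on $\bar\Gamma$ contradicts (\ref{budget}). Hence $\liminf\cE_T\ge c_0\tau$. \hfill$\square$

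\section{Proof of Proposition \ref{prop:static}}\label{app:static}

Put $\eta=\sigma\Theta$. We may assume that $\eta\le1$. By (\ref{tree1}),
\begin{equation}\label{delays}
\sum_{\cc'\in\pth(\cc)}\frac1{k_{\cc'}}\le C\eta,\qquad \sum_{\cc\ne0}\frac{\mu_\cc}{k_\cc}\le C\eta,\qquad \frac{\sigma^2}{N'}\sum_{\cc\neq0}k_\cc\le C\eta .
\end{equation}
Write $P=d/dt+h$, with symbol $h+\mathrm i\omega$, and put $G_\cc=k_\cc/(P+k_\cc)$. At every frequency,
\begin{equation}\label{filters}
|G_\cc|^2+|1-G_\cc|^2\le1,\qquad |1-G_\cc|\le|P|/k_\cc .
\end{equation}
The state equation is $Px=\zeta+\dot w$ with $\zeta=(A-K)x+e$. By Lemma \ref{lem:basic}(b), $\int_0^T\bE\|\zeta\|^2\le CT\cE_T^+$. Equations (\ref{channel}) and (\ref{static}) give
\begin{align}
P\hat z_\cc&=G_\cc Pz_\cc+(1-G_\cc)\mu_\cc\dot n^\uparrow_\cc/\sigma,& v_\cc^\uparrow&=\sigma G_\cc\big(Pz_\cc/\mu_\cc-\dot n_\cc^\uparrow/\sigma\big),\label{up}\\
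Pm_\cc&=G_\cc Pm_{\pa(\cc)}+(1-G_\cc)\dot n^\downarrow_\cc/\sigma,& v_\cc^\downarrow&=\sigma G_\cc\big(Pm_{\pa(\cc)}-\dot n_\cc^\downarrow/\sigma\big).\label{down}
\end{align}
Each signal in (\ref{ecell}) is therefore the output of stable causal filters started from rest. We split it into three parts: the part driven by $\zeta$ through the $y_\cc$, the part driven by $\dot w$ through the $y_\cc$, and the part driven by the link noises $\dot n$. It suffices to bound each part separately. The variances of the last two parts are at most their stationary values.

Replacing $\phi$ by $-\phi$ reverses $n_\phi$ and leaves the filters unchanged. The stationary contribution of the third part to (\ref{ecell}) is a quadratic form in these signs. Choose signs for which it is at most its average over independent uniform signs. We may then compute this contribution as though the link noises were uncorrelated.

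\textit{Estimation errors.} Let $\Pi_\cc$ be the product of the $G_{\cc'}$ over $\cc'\in\pth(\cc)$. Without the link noises,
\[
y-m_\cc=\sum_{\cc'}\frac{1-\Pi_\cc\Pi_{\cc'}}P\,Py_{\cc'},\qquad\text{and}\qquad \Big|\frac{1-\Pi_\cc\Pi_{\cc'}}P\Big|\le C\min\{\eta,|\omega|^{-1}\}
\]
by (\ref{delays}) and (\ref{filters}). The weights in $y_{\cc'}$ are at most $L/N$. By the triangle inequality, the $\dot w$ part has variance at most $C\int\min\{\eta,|\omega|^{-1}\}^2d\omega\le C\eta$. The $\zeta$ part has energy at most $C\eta^2\int_0^T\|\zeta\|^2$ on $[0,T]$.

The noise $\dot n_{\cc'}^\uparrow/\sigma$ reaches $m_\cc$ through $\mu_{\cc'}/(P+k_{\cc'})$. For $\cc'\in\pth(\cc)$, the noise $\dot n_{\cc'}^\downarrow/\sigma$ reaches it through $1/(P+k_{\cc'})$. In both cases the remaining factors have modulus at most one. By (\ref{delays}), the third part has variance at most
\[
C\sum_{\cc'\neq0}\mu_{\cc'}^2/k_{\cc'}+C\sum_{\cc'\in\pth(\cc)}1/k_{\cc'}\le C\eta .
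\]

\textit{Signalling inputs.} The $\dot w$ parts of $Pz_\cc/\mu_\cc$ and $Pm_\cc$ have spectral density at most $C$, by the triangle inequality and $|G|\le1$.

The same is true of the link noise parts. Let $C_0$ bound the spectral densities of the $\dot n_\phi/\sigma$, and argue componentwise by induction from the leaves. If $P\hat z_{\cc'}$ has density at most $C_0\mu_{\cc'}^2$ for each child $\cc'$ of $\cc$, then $Pz_\cc$ has density at most $C_0\sum\mu_{\cc'}^2\le C_0\mu_\cc^2$. By (\ref{up}) and the first inequality in (\ref{filters}), so does $P\hat z_\cc$. Induction from the root with (\ref{down}) then bounds the density of $Pm_\cc$ by $C_0$.

These two parts of $v_\cc^\uparrow$ and $v_\cc^\downarrow$ thus have variance at most $C\sigma^2\int|G_\cc|^2d\omega\le C\sigma^2k_\cc$. By (\ref{delays}), the average over cells is at most $C\eta$.

Finally, the $\zeta$ part of $v_\cc^\downarrow$ has energy at most $C\sigma^2\int_0^T\|\zeta\|^2$. That of $v_\cc^\uparrow$ has energy at most $C\sigma^2N_\cc^{-1}\sum_i\int_0^T\zeta_i^2$, where $i$ ranges over the nodes in the subtree of $\cc$. By (\ref{tree1}), the average of these energies over cells is at most $C\sigma^2\Theta\int_0^T\|\zeta\|^2$.

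Substituting in (\ref{ecell}) gives $\cE_T\le C\eta\,\cE_T^+$, and Lemma \ref{lem:basic}(d) applies. \hfill$\square$

\section{Proof of Proposition \ref{prop:periodic}}\label{app:periodic}

Put $\tau=\sigma\sqrt\Xi$, which we may assume is at most one.

\textit{Sending a real number.} Apply the constant input $v_\phi=\sigma U/\sqrt\epsilon$ during a slot of length $\epsilon$. By (\ref{channel}), both ends can compute
\[
\frac1{\sigma\sqrt\epsilon}\Big(\int dY_\phi+h\int Y_\phi\,dt\Big)=U+\xi,\qquad \bE\xi^2\le C .
\]
The energy used is $\sigma^2U^2$, and the noises $\xi$ of disjoint slots are independent.

To send a real number $X$ with unit $\delta$ in $b$ slots, we use a form of the Elias and Schalkwijk--Kailath scheme \cite{El,SK}. Put $\hat X_0=0$ and
\[
U_j=2^j(X-\hat X_{j-1})/\delta,\qquad \hat X_j=\hat X_{j-1}+2^{-j}\delta(U_j+\xi_j).
\]
Then $\hat X_j=X+2^{-j}\delta\xi_j$, and $U_j=-2\xi_{j-1}$ for $j\ge2$. The final error is $2^{-b}\delta\xi_b$, and the mean energy is at most $C\sigma^2(b+\bE X^2/\delta^2)$.

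\textit{The controller.} In the round $[t_l,t_{l+1})$, where $t_l=l\tau$ and $l\ge1$, the channels are used one at a time, first from the leaves up and then from the root down. Cell $\cc$ forms
\[
z_\cc^l=y_\cc(t_l)+\sum_{\pa(\cc')=\cc}\hat z^l_{\cc'} .
\]
It sends $z_\cc^l-\hat z_\cc^{l-1}$ upward with unit $\mu_\cc\sqrt\tau$, and the result is added to $\hat z_\cc^{l-1}$ to give $\hat z_\cc^l$. The root sets $m_0^l=z_0^l$. The parent of $\cc$ sends $m^l_{\pa(\cc)}-m_\cc^{l-1}$ downward with unit $\sqrt\tau$, and the result is added to $m_\cc^{l-1}$ to give $m_\cc^l$.

Both links of $\cc$ use $b_\cc=1+\lceil\log_2N_\cc\rceil$ slots per component. All variables with $l\le0$ are zero, and in round $l$ the control (\ref{cellcontrol}) uses $m_\cc^{l-1}$. This controller is linear and periodic.

\textit{The cost.} An upward link adds an independent error of variance at most $C\mu_\cc^2\tau/N_\cc^2=C\tau/N'^2$. So $z_\cc^l$ and $\hat z_\cc^l$ differ from the subtree sum of the $y_{\cc'}(t_l)$ by errors of variance at most $CN_\cc\tau/N'^2\le C\mu_\cc^2\tau$.

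A downward link adds an independent error of variance at most $C\tau/N_\cc^2$. Since $N_\cc$ increases strictly along a path, $\bE|m_\cc^l-y(t_l)|^2\le C\tau$. By Lemma \ref{lem:basic}(c), the first sum in (\ref{ecell}) contributes at most $C\tau\cE_T^+$ to $\cE_T$, for $T\in\tau\mathbb N$.

Let $X^l=x(t_l)-x(t_{l-1})$. By the error bounds just obtained, the mean energy spent on the two links of $\cc$ in round $l$ is at most
\[
C\sigma^2\Big(b_\cc+\frac{\bE\|X^l\|^2}\tau+\frac1{\tau N_\cc}\sum_i\bE(X_i^l)^2\Big),
\]
where $i$ ranges over the nodes in the subtree of $\cc$. By (\ref{tree2}), the average over cells is at most $C\sigma^2\Xi\,(1+\bE\|X^l\|^2/\tau)$. Lemma \ref{lem:basic}(b),(c) gives $\sum_{t_l\le T}\bE\|X^l\|^2\le CT\cE_T^+$. Hence
\[
\cE_T\le C\Big(\tau+\frac{\sigma^2\Xi}\tau\Big)\cE_T^+\le C\sigma\sqrt\Xi\,\cE_T^+ ,
\]
and Lemma \ref{lem:basic}(d) applies. \hfill$\square$

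\end{document}
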